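# A SHORT PROOF OF THE KAMIMURA–TAKAHASHI STRONG CONVERGENCE THEOREM FOR ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this note, we give a short proof of the theorem of Kamimura and Takahashi on Halpern's type iteration for resolvents of an accretive operator. As in their theorem, the norm is uniformly Gâteaux differentiable, the range condition holds, the parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$, and $J_tx$ is assumed to converge to a zero of the operator. The proof adds two norm inequalities. It needs no duality mapping, no preliminary boundedness or asymptotic regularity of the iterates, and no interchange of limits.

2020 *Mathematics Subject Classification*. Primary 47H06, 47J25.

*Key words and phrases*. Accretive operator, resolvent, firmly nonexpansive mapping, Halpern's iteration, strong convergence.

## 1. INTRODUCTION

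Let $A$ be an accretive operator in a real Banach space $E$, with resolvents $J_r=(I+rA)^{-1}$. To find a zero of $A$, Kamimura and Takahashi [10] combined the proximal point method (see Rockafellar [14]) with the iteration of Halpern [9]. Their scheme is $x_0=x$ and

$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n,\quad n=0,1,2,\dots, \tag{1.1}$$

where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$. Suppose that the norm is uniformly Gâteaux differentiable and that $A$ satisfies a range condition. Their main theorem [10, Theorem 1] states that if $J_tx$ converges strongly to a zero $z$ of $A$ as $t\to\infty$, then so does $x_n$. By Reich [13], the hypothesis on $J_tx$ holds, for example, when $E$ is uniformly smooth and $A$ is $m$-accretive and has a zero.

The proof in [10] follows Wittmann [17] and Shioji and Takahashi [15]. Its central step is

$$\limsup_{n\to\infty}\,\langle x-z,J(x_n-z)\rangle\le0, \tag{1.2}$$

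where $J$ is the duality mapping. One first shows that $\{x_n\}$ is bounded and that $(x_n-J_{r_n}x_n)/r_n\to0$. One then compares $J_{r_n}x_n$ with $J_tx$ for fixed $t$, and lets $n\to\infty$ and afterwards $t\to\infty$. Uniform norm-to-weak\* continuity of $J$ on bounded sets is used to interchange the limits, and again to pass from $J_{r_n}x_n$ to $x_{n+1}$. Finally, the subdifferential inequality for $\|\cdot\|^2$ turns (1.2) into a recursive estimate.

The scheme (1.1) has also been studied in Hilbert spaces by Xu [18], and in CAT(0) spaces by Sipoş [16] and by Chaipunya and Kohsaka [5]. Aoyama and Toyoda [1] weakened $r_n\to\infty$ to $\inf r_n>0$ when $E$ is in addition uniformly convex. Kohlenbach [12] gave a quantitative analysis of their theorem in uniformly convex and uniformly smooth spaces. Halpern's iteration for sequences of mappings has been treated by Chancelier [6] and by Aoyama and Toyoda [2]. The Banach space proofs that we know all go through the duality mapping and an inequality of the type (1.2).

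In this note, we prove [10, Theorem 1] in full without (1.2). The idea is to compare $y_n=J_{r_n}x_n$ with $J_{r_n}x$, the image of $x$ under the *same* resolvent. Take $z=0$ and a small fixed $s>0$. The comparison bounds $\|y_n-sx\|$ from below. Unless $y_n$ is already small, smoothness converts this into an upper bound for $\|y_n+sx\|$. Since $x_{n+1}$ is a nonnegative combination of $y_n$ and $y_n+sx$, we obtain that each late step multiplies the distance to a small ball about $z$ by at most $1-\alpha_n$.

The two inequalities that we use are classical, and both are proved in Section 2. The idea of comparing the iterates with a moving point of an approximating curve goes back to Halpern [9], and the closing product estimate is the usual one, as in [10, 17]. We have not found the one-step estimate of Section 3 in the literature. The weak convergence theorem for Mann's type iteration in [10] is a separate result and is not considered here.

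## 2. PRELIMINARIES

All spaces are real, and $\mathbb N=\{0,1,2,\dots\}$. An operator $A\subset E\times E$, with domain $D(A)$ and range $R(A)$, is *accretive* if

$$\|p-q\|\le\|p-q+\lambda(a-b)\| \tag{2.1}$$

whenever $a\in Ap$, $b\in Aq$ and $\lambda>0$. The definition in [10] asks for some $j\in E^*$ with $\langle p-q,j\rangle=\|p-q\|^2=\|j\|^2$ and $\langle a-b,j\rangle\ge0$. Applying $j$ to $p-q+\lambda(a-b)$ shows that this implies (2.1). The two definitions are in fact equivalent; see Kato [11]. An accretive operator is *$m$-accretive* if $R(I+rA)=E$ for every $r>0$.

By (2.1), the resolvent $J_r=(I+rA)^{-1}$ is a single valued mapping of $R(I+rA)$ into $D(A)$, and it fixes every zero of $A$. Moreover, $T=J_r$ satisfies

$$(1+s)\|Tu-Tv\|\le\|Tu-Tv+s(u-v)\|\quad\text{for all }s>0 \tag{2.2}$$

and all $u,v$ in its domain. To see this, apply (2.1) with

$$p=Tu,\quad q=Tv,\quad a=\frac{u-p}{r},\quad b=\frac{v-q}{r},\quad \lambda=\frac{rs}{1+s},$$

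and multiply by $1+s$. Mappings with the property (2.2) are the *firmly nonexpansive* mappings of Bruck [3]; see also Bruck and Reich [4]. The triangle inequality in (2.2) gives $\|Tu-Tv\|\le\|u-v\|$.

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each unit vector $h$, the quotient $Q(u,t)=(\|u+th\|-1)/t$ converges as $t\to0$, uniformly over unit vectors $u$. We use this in the following familiar form (cf. [7]): for each $x\in E$ and $\varepsilon>0$, there is $s\in(0,1]$ such that

$$\|y+sx\|+\|y-sx\|\le2\|y\|+s\varepsilon\quad\text{whenever }\|y\|\ge\varepsilon. \tag{2.3}$$

This is trivial for $x=0$. Otherwise, put $h=x/\|x\|$, $u=y/\|y\|$ and $t=s\|x\|/\|y\|$. Then

$$\frac{\|y+sx\|+\|y-sx\|-2\|y\|}{s}=\|x\|\,\bigl(Q(u,t)-Q(u,-t)\bigr).$$

Since $0<t\le s\|x\|/\varepsilon$, the right side tends to $0$ as $s\downarrow0$, uniformly for $\|y\|\ge\varepsilon$.

## 3. STRONG CONVERGENCE OF HALPERN'S TYPE ITERATION

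We now prove the theorem of Kamimura and Takahashi, using only (2.2) and (2.3).

**Theorem 1** ([10, Theorem 1]). *Suppose that the norm of a Banach space $E$ is uniformly Gâteaux differentiable. Let $A\subset E\times E$ be accretive, and let $C$ be a nonempty closed convex set with $\overline{D(A)}\subset C\subset R(I+rA)$ for every $r>0$. Let $\alpha_n\in[0,1]$ and $r_n>0$ be such that $\alpha_n\to0$, $\sum_{n=0}^\infty\alpha_n=\infty$ and $r_n\to\infty$. Given $x_0=x\in C$, define*

$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n,\quad n\in\mathbb N.$$

*If $J_tx$ converges strongly to a point $z\in A^{-1}0$ as $t\to\infty$, then $\{x_n\}$ converges strongly to $z$.*

*Proof.* Each $J_r$ maps $C$ into itself, so the sequence is well defined. After a translation, we may assume that $z=0$. Put $y_n=J_{r_n}x_n$ and $z_n=J_{r_n}x$. Then $z_n\to0$, and $\|y_n\|\le\|x_n\|$ because $J_{r_n}0=0$.

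Fix $\varepsilon>0$ and take $s\in(0,1]$ as in (2.3). Choose $m$ such that

$$3\|z_n\|\le s\varepsilon,\qquad 2\alpha_n\le s,\qquad \alpha_n\|x\|\le\varepsilon$$

for all $n\ge m$, and let $n\ge m$.

If $\|y_n\|<\varepsilon$, then $\|x_{n+1}\|\le\alpha_n\|x\|+\|y_n\|\le2\varepsilon$.

Suppose that $\|y_n\|\ge\varepsilon$. By (2.2), we have $(1+s)\|y_n-z_n\|\le\|y_n-z_n+s(x_n-x)\|$. Removing $z_n$ from both sides costs at most $(2+s)\|z_n\|\le s\varepsilon$, so

$$(1+s)\|y_n\|\le\|y_n-sx\|+s\|x_n\|+s\varepsilon.$$

Adding (2.3) with $y=y_n$ cancels the term $\|y_n-sx\|$ and leaves

$$\|y_n+sx\|\le(1-s)\|y_n\|+s\|x_n\|+2s\varepsilon\le\|x_n\|+2s\varepsilon.$$

Now write

$$x_{n+1}=\frac{\alpha_n}{s}(y_n+sx)+\Bigl(1-\alpha_n-\frac{\alpha_n}{s}\Bigr)y_n .$$

Both coefficients are nonnegative, and hence $\|x_{n+1}\|\le(1-\alpha_n)\|x_n\|+2\varepsilon\alpha_n$.

Thus, in either case, the numbers $d_n=\max\{\|x_n\|-2\varepsilon,\,0\}$ satisfy

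$$d_{n+1}\le(1-\alpha_n)d_n,\quad n\ge m.$$

It follows that $d_n\le d_m\exp\bigl(-\sum_{k=m}^{n-1}\alpha_k\bigr)\to0$. Therefore $\limsup_{n}\|x_n\|\le2\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to0$. $\square$

The proof never relates the resolvents at two different steps, and it uses neither completeness nor the equality $x_0=x$. It therefore also gives the following result.

**Theorem 2.** *Let $C$ be a convex subset of a normed space whose norm is uniformly Gâteaux differentiable, and let $T_n\colon C\to C$, $n\in\mathbb N$, be firmly nonexpansive mappings with a common fixed point $z$. Suppose that $x\in C$ and $T_nx\to z$ strongly. Let $\alpha_n\in[0,1]$ satisfy $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$. Then, for every $x_0\in C$, the sequence defined by*

$$x_{n+1}=\alpha_nx+(1-\alpha_n)T_nx_n,\quad n\in\mathbb N,$$

*converges strongly to $z$.*

*Proof.* The proof of Theorem 1 used only that $J_{r_n}$ maps $C$ into itself, satisfies (2.2) and fixes $z$, and that $J_{r_n}x\to z$. It applies word for word with $T_n$ in place of $J_{r_n}$. $\square$

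In particular, the operator may change at every step. Taking $C=E$ and $T_n=(I+r_nA_n)^{-1}$ in Theorem 2, we get the next corollary. It contains the $m$-accretive case [10, Corollary 4].

**Corollary 3.** *Let $A_0,A_1,\dots$ be $m$-accretive operators with a common zero $z$ in a Banach space $E$ whose norm is uniformly Gâteaux differentiable. Suppose that $x\in E$ and $r_n>0$ are such that $(I+r_nA_n)^{-1}x\to z$ strongly. Let $\alpha_n\in[0,1]$ satisfy $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$. Then, for every $x_0\in E$, the sequence defined by*

$$x_{n+1}=\alpha_nx+(1-\alpha_n)(I+r_nA_n)^{-1}x_n,\quad n\in\mathbb N,$$

*converges strongly to $z$.*

For further background on firmly nonexpansive mappings, see Goebel and Reich [8].
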